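\documentclass[final,3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cms}{\textsc{cms}}
\newcommand{\cmm}{\textsc{cmm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BPQP}{\mathrm{BPTIME}(2^{\mathrm{polylog}})}

\begin{document}
\begin{frontmatter}

\title{On the Approximability Landscape of Conditional Minimax Approval Voting:\\ A Classification of Binary and Neutral Ballot Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study conditional approval elections under the egalitarian (minimax) rule and, more generally, under any rule that minimizes a monotone symmetric norm of the voters' dissatisfactions. We classify all finite ballot languages that include the unconditional statements and that either concern binary issues or treat the alternatives of each issue symmetrically. For an explicit family of these languages, we give a randomized polylogarithmic approximation in quasi-polynomial time, and an $O(|P|^{\epsilon})$-approximation in polynomial time, on profiles $P$ with any number of voters. All the others are hard to approximate within $2^{\log^{1-\epsilon}|P|}$, unless NP has randomized quasi-polynomial algorithms. The dividing line is the same for every rule. The algorithm covers all binary ballots in which an issue depends on at most one other issue, as well as group-dichotomous ballots of any in-degree. For the minimax rule we also determine, assuming $\mathrm{P}\neq\mathrm{NP}$, which of these languages admit a constant ratio in polynomial time.
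\end{abstract}

\end{frontmatter}

\section{Introduction}

Collective decisions often consist of many linked parts. Gita supports a new tram line only if its depot is built as well. Hugo wants at least one of three schools to be renovated. Ines does not mind on which day the market is held, as long as the night bus runs on the same day. The conditional approval ballots of Barrot and Lang \cite{bl16} let all three say what they mean. The organizer must then make two choices: which statements to allow, and how to weigh the voters against each other. Minimizing the total dissatisfaction may leave Hugo unhappy with nearly everything, even when another outcome would have disappointed each voter only once.

Barrot and Lang accordingly considered both a utilitarian rule, \emph{Conditional Minisum} (\cms), and an egalitarian one, \emph{Conditional Minimax} (\cmm). Algorithmic work has concentrated on the former. Markakis and Papasotiropoulos \cite{mp22} studied its exact and approximate computation. Amanatidis, Lampis, Markakis and Papasotiropoulos \cite{almp} asked which restrictions, enforceable on each ballot separately, make it tractable. They showed that group-dichotomous ballots reduce it to a minimum cut, and suggested analyzing further voting rules. Proportional rules were examined by Brill et al.\ \cite{bmpp}. Without dependencies, the minimax rule \cite{bks07} has a polynomial-time approximation scheme \cite{lmw,bs14}, and rules between minisum and minimax were studied in \cite{ablmr}.

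With dependencies, \cms\ is a minimum constraint satisfaction problem, and for binary issues its approximability follows from the classification of Khanna, Sudan, Trevisan and Williamson \cite{kstw}. In contrast, \cmm\ asks for one assignment that is good for many instances at once, one per voter. We know of no corresponding classification for this problem. Bhangale, Kopparty and Sachdeva \cite{bks15} treat simultaneous \emph{maximization} for a small number of instances. The closest work on minimization concerns cuts. Kasperski and Zieli\'nski \cite{kz09} proved nearly logarithmic hardness for min--max $s$--$t$ cut with many objectives, and Charikar, Gupta and Schwartz \cite{cgs} gave an $O(\sqrt N)$-approximation on $N$-vertex graphs when there is one objective for the edges at each vertex. Polylogarithmic ratios in quasi-polynomial time are known for the analogous problems on paths \cite{lxz,mot}.

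\subsection{Our Contribution}

We ask which ballot languages allow a fair outcome to be approximated. We answer this for every finite language that contains the unconditional statements and is \emph{binary} or \emph{neutral}, where neutral means closed under renaming the alternatives of any issue. The answer covers every rule that minimizes a monotone symmetric norm, including \cmm, the $\ell_p$ rules, and ordered weighted averages with non-increasing weights.

We identify a family of \emph{tame} languages. For binary issues these consist of 2-CNF statements, or of hitting-set statements together with implications. For larger domains they include the constraints of Unique Games. In Section~\ref{sec:hard} we show, by reduction from \cite{kstw}, that every other binary or neutral language is hard to approximate within $2^{\log^{1-\epsilon}|P|}$ under every rule, unless $\mathrm{NP}\subseteq\BPQP$.

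Our main result is the converse (Section~\ref{sec:easy}). For every tame language and every rule, a randomized algorithm achieves a polylogarithmic ratio in quasi-polynomial time, or the ratio $O(|P|^\epsilon)$ in polynomial time. Neither the number of voters nor the global structure of their dependencies is restricted. The same holds for group-dichotomous ballots of unbounded in-degree. At this scale of approximation, therefore, an organizer who moves from the utilitarian to the egalitarian rule need not give up any of these languages.

The rules do differ on a finer scale. Unless $\mathrm P=\mathrm{NP}$, a constant ratio for \cmm\ is attainable in polynomial time exactly for a smaller family of \emph{simple} languages. It is unattainable even for group-dichotomous ballots whose dependencies form disjoint paths.

The algorithm rounds a Sherali--Adams relaxation \cite{sa}. We build a cut as a union of intersections of independently rounded cuts, each conditioned on separating one pair of vertices. Small random shifts make each level of this recursion almost lossless, which permits logarithmic depth. Several ingredients come from elsewhere: recursive conditioning as used for paths \cite{lxz,mot}, interpolation from pairs \cite{bp75}, exponential shifts \cite{mpx,en17}, region growing for 2-CNF formulas \cite{kprt}, and the reduction of symmetric norms to logarithmically many size classes \cite{cs19}.

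\section{Preliminaries}

There are $n$ voters and $m$ issues, each with domain $D=\{0,\dots,d-1\}$ for a fixed $d\ge2$. An \emph{outcome} is a vector $x\in D^m$. Logarithms are in base $2$.

\subsection{Voting Format}

A ballot contains one \emph{statement} per issue. The statement on issue $j$ names the other issues on which $j$ depends, and lists the approved combinations of values for those issues and $j$. It is thus a relation applied to distinct issues. The number of named issues is its \emph{in-degree}, and it is \emph{unconditional} if this is zero. The \emph{dissatisfaction} $\delta_i(x)$ is the number of statements of voter $i$ that $x$ violates. A \emph{profile} $P$ consists of the $n$ ballots, and $|P|$ is its size.

A \emph{language} $\Gamma$ is a finite set of relations over $D$ that contains all unary relations. A profile is \emph{over} $\Gamma$ if all its statements use relations of $\Gamma$, with any coordinate playing the role of $j$. The language is \emph{binary} if $d=2$. It is \emph{neutral} if it is closed under applying a permutation of $D$ to any one coordinate of a relation.

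Let $R\subseteq D^2$ have projections $R_1$ and $R_2$. It is a \emph{0/1/all relation} \cite{ccj} if each element of $R_1$ is related to exactly one or to all elements of $R_2$, and vice versa. Examples are bijections and the disjunctions ``$x=a$ or $y=b$''.

\begin{definition}\label{def:classes}
A language is
\begin{itemize}[itemsep=1pt]
\item \emph{implicational} if each of its relations is a conjunction of unary and 0/1/all relations on its coordinates;
\item \emph{hitting-set} if it is binary and each of its relations is a conjunction of clauses of the forms $\neg x$, $x\to y$ and $x_1\vee\dots\vee x_k$;
\item \emph{simple} if each of its relations is a product of unary relations, or if it is binary and each of its relations is a conjunction of clauses of the forms $\neg x$ and $x_1\vee\dots\vee x_k$.
\end{itemize}
In the last two cases we also allow $0$ and $1$ to be exchanged throughout the language. A language is \emph{tame} if it is implicational or hitting-set.
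\end{definition}

Simple languages are tame. For $d=2$, implicational means expressible in 2-CNF, so the language of all statements of in-degree at most one is tame.

We call a statement on binary issues \emph{group-dichotomous} if it says ``all issues of $X$ are $1$, or all issues of $Y$ are $0$'' for some sets $X$ and $Y$, where either option may be absent. This includes the statements so named in \cite{almp} and the unconditional ones. The sets may be arbitrarily large.

\subsection{Voting Rules}

A \emph{rule} specifies, for each $n$, a norm $\|\cdot\|$ on $\mathbb R^n$ that is invariant under permuting coordinates, is monotone on nonnegative vectors, and can be evaluated in polynomial time. The norms $\ell_1$ and $\ell_\infty$ give \cms\ and \cmm.

\begin{center}
\begin{tabular}{lp{0.68\columnwidth}}
\toprule
\multicolumn{2}{c}{\textsc{winner determination under the rule} $\|\cdot\|$}\\
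\midrule
\textbf{Given:} & A profile $P$ of conditional approval ballots.\\
\textbf{Output:} & An outcome $x$ minimizing $\|\delta(x)\|$, where $\delta(x)=(\delta_1(x),\dots,\delta_n(x))$.\\
\bottomrule
\end{tabular}
\end{center}

A randomized algorithm has ratio $\rho$ if, with probability at least $1/2$, its outcome has value at most $\rho$ times the optimum. Hidden constants may depend on $\Gamma$.

\section{Intractability Results}\label{sec:hard}

We first determine what a language outside our families can express. A relation is \emph{definable} in $\Gamma$ if it is a projection of a conjunction of $\Gamma$-constraints, each applied to distinct variables. Definable relations are closed under projection, conjunction, and restriction of a coordinate to a subset of $D$. If $\Gamma$ is neutral, they are also closed under renaming the values in a coordinate. A \emph{prime implicate} of a Boolean relation is a minimal clause that it implies. Every Boolean relation is the conjunction of its prime implicates.

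\begin{lemma}\label{lem:define}
Let $\Gamma$ be binary or neutral.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $\Gamma$ is not simple, it defines a relation $Q\subseteq\{0,1\}^2$ that contains $00$ and $11$ but not $10$.
\item If $\Gamma$ is not tame, it defines all relations of some binary language that is not tame.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\Gamma$ is binary, so that (ii) is trivial. Take a prime implicate of a relation of $\Gamma$, and two of its literals. Fix its other literals to false and project onto the two chosen variables. In the resulting relation the two literals cannot both be false but, by minimality, each can be true while the other is false. If they have opposite signs, we have found $Q$. If no prime implicate has mixed signs then, as $\Gamma$ is not simple, we can apply this construction once to two positive literals and once to two negative ones. The conjunction of the two results is $x\ne y$, and composing it with itself gives equality.

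Now let $\Gamma$ be neutral with $d\geq3$. Call a relation on $\{0,1\}^k$ a \emph{$k$-corner} if it contains all unit vectors but not the zero vector. Given $R\in\Gamma$ and a tuple $t\notin R$, let $X$ be a minimal set of coordinates with $t|_X\notin R|_X$. For each $i\in X$, some tuple of $R|_X$ differs from $t|_X$ only at $i$. Restricting and renaming the coordinates therefore defines an $|X|$-corner.

For (i), take a relation $R$ that is not a product, and $t\notin R$ in the product of its unary projections. Then $|X|\ge2$. Fixing all but two coordinates of the corner to $0$ and negating one of the two gives $Q$.

For (ii), it suffices to define a $k$-corner with $k\ge3$. Indeed, such a corner and its coordinatewise negation have prime implicates of length $k$ of both signs. This cannot happen in a tame binary language, because the permitted clauses are closed under resolution.

Take $R\in\Gamma$ that is not implicational. If all its projections onto pairs are 0/1/all, then $R$ is not their conjunction, and we can choose $t$ with $|X|\ge3$. Otherwise, in some projection onto a pair, a value $a$ is related to two values $b_1,b_2$ and not to a third value $b_3$, which is related to some $a'$. Restrict this projection to $\{a,a'\}\times\{b_1,b_2,b_3\}$. For $i=0,1,2$, renaming gives a relation $Q_i\subseteq\{0,1\}\times\{0,1,2\}$ that contains $(1,i)$, and contains $(0,y)$ exactly when $y\ne i$. Then $\exists y\,\bigwedge_i Q_i(x_i,y)$ is a $3$-corner.
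\end{proof}

In the reductions below, each Boolean constraint is replaced by its definition in $\Gamma$, with fresh auxiliary variables. A Boolean assignment then extends to the new variables so that violations occur only in the definitions of violated constraints. Conversely, after values outside $\{0,1\}$ are changed to $0$, every violated Boolean constraint had a violation in its definition. The replacement thus changes costs by at most a constant factor. On issues for which no statement is specified, a voter approves every alternative.

We use the following consequence of the classification in \cite{kstw}, which builds on \cite{abss}. Its remaining cases, once the tame ones are excluded, are Nearest Codeword, Min Horn Deletion, and those in which satisfiability is NP-hard.

\begin{theorem}[\cite{kstw}]\label{thm:kstw}
Let $\Gamma$ be a binary language that is not tame, and let $\epsilon>0$. Unless $\mathrm{NP}\subseteq\BPQP$, no randomized quasi-polynomial algorithm approximates the minimum number of violated constraints, among $M$ given $\Gamma$-constraints, within $2^{\log^{1-\epsilon}M}$.
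\end{theorem}

Repeated variables within a constraint make no difference here, since $Q(x,y)\wedge Q(y,x)$ defines equality.

\begin{theorem}\label{thm:hard}
Let $\Gamma$ be a binary or neutral language that is not tame. Fix any rule and any $\epsilon>0$. Unless $\mathrm{NP}\subseteq\BPQP$, no randomized quasi-polynomial algorithm has ratio $2^{\log^{1-\epsilon}|P|}$ on profiles over $\Gamma$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:define}(ii), the conclusion of Theorem~\ref{thm:kstw} holds for $\Gamma$. Take an instance with constraints $C_0,\dots,C_{M-1}$ and optimum $s$. The issues are $M$ disjoint copies of its variables. There are $M$ voters, and voter $i$ states the constraint $C_{(i+j)\bmod M}$ on copy $j$. Her statements involve disjoint sets of issues, so they form a ballot.

Using an optimal assignment in every copy gives the dissatisfaction vector $s\mathbf 1$. Conversely, for any outcome, let $\bar\delta$ be the average dissatisfaction. It equals the average number of constraints violated in a copy. Averaging $\delta$ over its cyclic shifts gives $\|\delta\|\ge\bar\delta\,\|\mathbf 1\|$. Hence a $\rho$-approximate outcome contains a copy that violates at most $\rho s$ constraints. Since $|P|$ is polynomial in $M$, the claim follows by applying the hardness with $\epsilon/2$.
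\end{proof}

For the egalitarian rule, the ability to express $Q$ already rules out every constant ratio. This is in the spirit of \cite{kz09}, and our reduction adapts an idea of Chekuri and Khanna \cite{ck04} for vector scheduling.

\begin{theorem}\label{thm:noconst}
If a binary or neutral language $\Gamma$ is not simple, then approximating \cmm\ over $\Gamma$ within any constant factor is NP-hard.
\end{theorem}

\begin{proof}
For every $\epsilon>0$, it is NP-hard to distinguish $z$-vertex graphs with a clique of size $k=\lceil z^{1-\epsilon}\rceil$ from those with no clique of size $z^\epsilon$ \cite{zuck}. Fix an integer $b$, let $\epsilon=1/(2b+2)$, and take such a graph on $\{1,\dots,z\}$. Create $k$ disjoint copies of the chain
\[
x_1=1,\quad Q(x_1,x_2),\quad\dots,\quad Q(x_{z-2},x_{z-1}),\quad x_{z-1}=0,
\]
and number the constraints of each chain from $1$ to $z$. Every assignment violates a constraint of each chain, and any one constraint can be the only one violated in its chain.

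For each independent set $I$ with $|I|\le b$, collect the constraints of all chains whose number lies in $I$. Replace them by their definitions. Each resulting constraint shares variables with a bounded number of others, so we can distribute them among a constant number of voters, each of whom receives constraints on disjoint sets of variables. These constants depend on $\Gamma$ but not on $b$.

If there is a $k$-clique, break the chains at distinct vertices of the clique. Each set $I$ contains at most one of them, so the optimum is $O(1)$. For $b$ large enough, a constant-factor approximation then violates fewer than $b$ Boolean constraints in every collection.

Conversely, given any assignment with this property, choose one violated constraint per chain. Each vertex is chosen fewer than $b$ times, and the chosen vertices contain no independent set of size $b$. For large $z$ there are at least $k/b\geq\lceil z^\epsilon\rceil^{b}$ of them, so by Ramsey's theorem they contain a clique of size $\lceil z^\epsilon\rceil$. The approximation therefore distinguishes the two cases.
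\end{proof}

When $Q$ is equality, these ballots are group-dichotomous and their dependencies together form disjoint paths. Either property alone lets \cms\ be solved exactly in polynomial time \cite{almp,mp22}.

\section{Tractability Results}\label{sec:easy}

We now show that Theorem~\ref{thm:hard} identifies the only obstacle to polylogarithmic approximation in quasi-polynomial time.

\begin{theorem}\label{thm:main}
Fix a rule. Consider either the profiles over a fixed tame language, or all group-dichotomous profiles. There is a randomized algorithm with ratio $O(\log^{12}|P|)$ and expected running time $|P|^{O(\log|P|)}$. For every fixed $\epsilon\in(0,1)$, there is also one with ratio $O(|P|^\epsilon)$ and expected running time $|P|^{O(1/\epsilon)}$.
\end{theorem}

To see the difficulty, take $z$ chains of length $z$ as above, and let voter $i$ own the $i$th constraint of each. The natural fractional solution decreases linearly along the chains. A random threshold dissatisfies each voter once in expectation, but always dissatisfies some voter $z$ times. We must make the rounding decisions nearly independent, even when other statements tie the chains together.

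\subsection{Rounding a Cut for Many Voters}

A \emph{cut system} consists of a directed multigraph $(W,E)$ on $N$ vertices, two special vertices $\top$ and $\bot$, some vertex sets called \emph{groups}, and cost functions $c_1,\dots,c_K\colon E\to\mathbb Q_{\ge0}$. A set $S\subseteq W$ \emph{cuts} the arc $uv$ if $u\in S$ and $v\notin S$. It is \emph{admissible} if it contains $\top$ but not $\bot$, contains exactly one vertex of each group, and cuts arcs of total cost at most $1$ under every $c_k$.

A \emph{level-$q$ solution} $\mu$ is a family of probability distributions, with consistent marginals, on the $0/1$ assignments to sets of at most $q$ vertices. We require $\mu(\top=1)=\mu(\bot=0)=1$, and
\[
\sum_{v\in Y}\mu(\sigma,v=1)=\mu(\sigma),\qquad
\sum_{uv\in E}c_k(uv)\,\mu(\sigma,u=1,v=0)\le\mu(\sigma)
\]
for every group $Y$, every $k$, and every assignment $\sigma$ to at most $q-2$ vertices. If an admissible set exists, linear programming finds such a solution in time polynomial in $N^q$ and the size of the system. Conditioning on an assignment to $j$ vertices that has positive probability gives a solution of level $q-j$. We write
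\[
p(v)=\mu(v=1),\qquad \ell(uv)=\mu(u=1,v=0)\ \ge\ p(u)-p(v).
\]
For an integer $1\le r\le\lceil\log N\rceil$, set
\[
\eta=\frac1{20r},\qquad \Lambda=\Bigl\lceil\log\frac{4N^2}{\eta}\Bigr\rceil,\qquad
\gamma=\min\Bigl\{N^{-3/r},\frac{\eta^2}{\Lambda}\Bigr\},\qquad
\alpha=\frac{2\Lambda^2}{\eta^2\gamma^2}=O\bigl(r^6N^{6/r}\log^4N\bigr).
\]

\begin{lemma}\label{lem:round}
Let $\mu$ have level $2r+2$ and let $t\in[0,1-\gamma]$. In expected time $N^{O(r)}$ we can sample sets $L\subseteq U\subseteq W$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\{v:p(v)\ge t+\gamma\}\subseteq L$ and $U\subseteq\{v:p(v)>t\}$.
\item $L=U$ with probability at least $1-2/N^2$.
\item Let $F$ be the set of arcs from $L$ to $W\setminus U$. For every cost function $c$ with $0\le c\le c_k$ for some $k$,
\[
\E\exp\bigl(c(F)/\alpha\bigr)\le\exp\Bigl(\sum_{e\in E}c(e)\ell(e)\Bigr).
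\]
\end{enumerate}
\end{lemma}

\begin{proof}
We define a procedure $\textsc{Round}_j(\mu,t)$ for solutions of level $2j+2$, and call it with $j=r$. Let
\[
A=\{v:p(v)\ge t+\gamma\},\qquad B=\{v:p(v)\le t\}.
\]
These sets contain $\top$ and $\bot$, respectively. If $j=0$, return $L=A$ and $U=W\setminus B$.

Let $j\geq1$. For $a\in A$ and $b\in B$, let $\mu^{ab}$ be $\mu$ conditioned on $a=1,b=0$, and define $p^{ab}$ and $\ell^{ab}$ accordingly. The condition has probability at least $\gamma$, so
\begin{equation}\label{eq:cond}
\ell^{ab}(e)\le\ell(e)/\gamma\qquad\text{for every arc }e.
\end{equation}
Draw independent exponential \emph{shifts} $s_a$ and $s_{ab}$, for $a\in A$ and $b\in B$, with rate $\nu=\Lambda/\eta$. Note that $\nu\gamma\le\eta$. Put
\[
h_{ab}(v)=p^{ab}(v)+s_a-s_{ab},\qquad h_a(v)=\min_{b\in B}h_{ab}(v),\qquad h(v)=\max_{a\in A}h_a(v).
\]
Say that $a$ \emph{leads} at $u$ if $h_a(u)>h(u)-\gamma$, and that $b$ \emph{leads for $a$} at $v$ if $h_{ab}(v)<h_a(v)+\gamma$. The shifts are \emph{good} if all of them are at most $\eta$ and, for all $u,a,v$, at most $\Lambda$ vertices lead at $u$ and at most $\Lambda$ lead for $a$ at $v$. Redraw the shifts until they are good, and then draw $\tau$ uniformly from $[\eta,1-2\eta]$. Run, independently for all pairs,
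\[
(L_{ab},U_{ab})=\textsc{Round}_{j-1}(\mu^{ab},\,\tau-s_a+s_{ab}).
\]
The new thresholds lie in $[0,1-\eta]\subseteq[0,1-\gamma]$. Return
\[
L=\bigcup_{a\in A}\bigcap_{b\in B}L_{ab},\qquad U=\bigcup_{a\in A}\bigcap_{b\in B}U_{ab}.
\]

\emph{Property (a).} By induction,
\begin{equation}\label{eq:sandwich}
\{v:h_{ab}(v)\ge\tau+\gamma\}\subseteq L_{ab}\subseteq U_{ab}\subseteq\{v:h_{ab}(v)>\tau\}.
\end{equation}
Since $p^{ab}(a)=1$ and $p^{ab}(b)=0$, we have $a\in L_{ab}$ and $b\notin U_{ab}$. Hence $A\subseteq L\subseteq U\subseteq W\setminus B$.

\smallskip
\emph{Good shifts are likely.} Consider independent values, each a constant plus an exponential variable of rate $\nu$. Condition on the $(\Lambda+1)$st largest value and on which values exceed it. By memorylessness, each of the $\Lambda$ larger values lies within $\gamma$ of it with probability at most $\nu\gamma$, independently. So the probability that more than $\Lambda$ values lie within $\gamma$ of the maximum is at most $(\nu\gamma)^\Lambda\le2^{-\Lambda}$. This applies to the values $h_a(u)$ given all $s_{ab}$, and to the values $-h_{ab}(v)$ given $s_a$. There are at most $2N^2$ such families. There are also at most $2N^2$ shifts, each exceeding $\eta$ with probability $e^{-\Lambda}$. A draw is therefore good with probability at least $1-4N^22^{-\Lambda}\ge1-\eta$. This also gives the running time.

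\smallskip
\emph{Few pairs are active.} Fix vertices $u$ and $v$, possibly equal. Call $(a,b)$ a \emph{candidate} for $(u,v)$ if $a$ leads at $u$ and $b$ leads for $a$ at $v$. Call it \emph{active} if, in addition, $h_{ab}(v)-\gamma<\tau<h_{ab}(u)$.

Consider a single, unconditioned draw of the shifts in which $(a,b)$ is a candidate. Increase $s_{ab}$ by $\gamma$ and $s_a$ by $2\gamma$. This raises $h_{ab}$ by $\gamma$ and every other $h_{ab'}$ by $2\gamma$. Afterwards $a$ is the unique maximizer at $u$, and $b$ is the unique minimizer for $a$ at $v$. For different pairs, these latter events are disjoint. The translation multiplies the density by $e^{-3\nu\gamma}$, so the expected number of candidates is at most $e^{3\eta}$. For good shifts it is at most $e^{3\eta}/(1-\eta)$.

A candidate is active only if $\tau$ falls in an interval of length at most $\gamma+\ell^{ab}(uv)$, where $\ell^{ab}(uu)=0$. Thus, for any fixed numbers $\psi_{ab}\ge0$,
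\begin{equation}\label{eq:active}
\E\sum_{(a,b)\text{ active}}\psi_{ab}\ \le\ \kappa\max_{a,b}\,\bigl(\gamma+\ell^{ab}(uv)\bigr)\psi_{ab},
\qquad\text{where }\kappa=\frac{e^{3\eta}}{(1-\eta)(1-3\eta)}.
\end{equation}
Let $\beta=\kappa(1+\eta)^2$. As $\eta\le1/20$, we have $\beta\le e^{10\eta}$, and so $\kappa^r\le\beta^r\le2$.

\smallskip
\emph{Only active pairs matter.} Let $T$ and $T'$ each stand for either $L$ or $U$. We claim that
\begin{equation}\label{eq:witness}
u\in T,\ v\notin T'\quad\Longrightarrow\quad u\in T_{ab},\ v\notin T'_{ab}\ \text{ for some pair $(a,b)$ active for $(u,v)$}.
\end{equation}
We use \eqref{eq:sandwich} throughout. If $h(u)\ge\tau+\gamma$, choose $a$ maximizing $h_a(u)$; then $u\in\bigcap_bT_{ab}$. Otherwise choose any $a$ with $u\in\bigcap_bT_{ab}$; then $h_a(u)>\tau>h(u)-\gamma$. In both cases $a$ leads at $u$. Next, if $h_a(v)\le\tau$, choose $b$ minimizing $h_{ab}(v)$; then $v\notin T'_{ab}$. Otherwise choose any $b$ with $v\notin T'_{ab}$, which exists because $v\notin T'$; then $h_{ab}(v)<\tau+\gamma<h_a(v)+\gamma$. In both cases $b$ leads for $a$ at $v$. Finally, $u\in T_{ab}$ and $v\notin T'_{ab}$ give $h_{ab}(u)>\tau>h_{ab}(v)-\gamma$. This proves \eqref{eq:witness}.

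\smallskip
\emph{Property (b).} By \eqref{eq:witness}, a vertex $v\in U\setminus L$ lies in $U_{ab}\setminus L_{ab}$ for some pair that is active for $(v,v)$. By \eqref{eq:active}, the expected number of such pairs is at most $\kappa\gamma$. Induction gives $\Pr[v\in U\setminus L]\le(\kappa\gamma)^r\le2/N^3$, and (b) follows by a union bound.

\smallskip
\emph{Property (c).} Let $\phi(y)=\min\{1,y/(\eta\gamma)\}$ and $\Phi_\mu(c)=\sum_ec(e)\phi(\ell(e))$. We show by induction that the output of $\textsc{Round}_j$ satisfies
\begin{equation}\label{eq:mgf}
\E\exp\bigl(c(F)/\alpha\bigr)\le\exp\bigl(\beta^j\Phi_\mu(c)/\alpha\bigr).
\end{equation}
This implies (c), because $\beta^r\le2$ and $\alpha\ge2/(\eta\gamma)$. For $j=0$, every arc of $F$ has $\ell(e)\ge\gamma$, so $c(F)\le\Phi_\mu(c)$.

For $j\ge1$, write $c=c'+c''$, where $c'$ is the restriction of $c$ to the arcs with $\ell(e)\ge\eta\gamma$. Then $c'(F)\le\Phi_\mu(c')$. Let $c^{ab}$ be the restriction of $c''$ to the arcs for which $(a,b)$ is active, and let $F_{ab}$ consist of the arcs from $L_{ab}$ to $W\setminus U_{ab}$. By \eqref{eq:witness}, $c''(F)\le\sum_{a,b}c^{ab}(F_{ab})$. Given the shifts and $\tau$, the functions $c^{ab}\le c_k$ are fixed and the recursive calls are independent. Therefore
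\[
\E\exp\bigl(c''(F)/\alpha\bigr)\le\E\exp\bigl(\beta^{j-1}Z/\alpha\bigr),\qquad\text{where }Z=\sum_{a,b}\Phi_{\mu^{ab}}(c^{ab}).
\]
We bound the mean and the maximum of $Z$. For all $y\ge0$ we have $(\gamma+y)\phi(y)\le(1+\eta)y/\eta$. With \eqref{eq:active} and \eqref{eq:cond}, this gives
\[
\E Z\le\kappa(1+\eta)\sum_ec''(e)\frac{\ell(e)}{\eta\gamma}=\kappa(1+\eta)\,\Phi_\mu(c'').
\]
Each arc has at most $\Lambda^2$ active pairs. Moreover, $\sum_ec(e)\ell(e)\le1$, because the cost constraints hold for the current, possibly conditioned, solution $\mu$. By \eqref{eq:cond}, $Z\le\Lambda^2/(\eta\gamma^2)$, and hence $\beta^{j-1}Z/\alpha\le\eta$. Since $e^y\le1+(1+\eta)y$ on $[0,\eta]$,
\[
\E\exp\bigl(\beta^{j-1}Z/\alpha\bigr)\le\exp\bigl((1+\eta)\beta^{j-1}\,\E Z/\alpha\bigr)\le\exp\bigl(\beta^j\Phi_\mu(c'')/\alpha\bigr).
\]
Together with the bound for $c'$, this proves \eqref{eq:mgf}.
\end{proof}

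\subsection{From Ballots to Cuts}

One cut suffices for group-dichotomous and hitting-set statements. Implicational statements need many cuts, each deciding some of the issues. We can combine these because Lemma~\ref{lem:round}(c) applies to every restriction of a cost function.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: encoding the statements.} We build a digraph with \emph{hard} and \emph{soft} arcs, where each soft arc belongs to one statement. In the first two cases below, the issues are vertices, and membership in a set means value $1$.

\begin{itemize}[itemsep=2pt]
\item For a group-dichotomous statement with sets $X$ and $Y$, add vertices $y$ and $z$, hard arcs from $y$ to all of $X$, hard arcs from all of $Y$ to $z$, and the soft arc $zy$. If the first option is absent, take $y=\bot$; if the second is absent, take $z=\top$. The intended values of $y$ and $z$ are the conjunction of $X$ and the disjunction of $Y$.
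\item For a hitting-set language, exchange $0$ and $1$ if necessary and encode each clause separately. The clause $\neg x$ gives a soft arc from $x$ to $\bot$, and $x\to y$ gives the soft arc $xy$. A clause $x_1\vee\dots\vee x_k$ gives a new group $\{y_1,\dots,y_k\}$ and soft arcs $y_ix_i$. The intended member of the group points to a true variable, if there is one.
\item For an implicational language, issue $j$ gives a group of vertices $(j,a)$, $a\in D$. If a conjunct of a statement excludes $a$ from its projection onto $j$, add a soft arc from $(j,a)$ to $\bot$. If a conjunct on issues $j$ and $j'$, in either order, relates the value $a$ of $j$ only to the value $b$ of $j'$, add a soft arc from $(j,a)$ to $(j',b)$.
\end{itemize}

Let $g=O(1)$ bound the number of soft arcs per statement. Every outcome yields a vertex set that contains $\top$ but not $\bot$, contains one vertex of each group, and cuts only soft arcs of violated statements.

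\smallskip
\emph{Step 2: encoding the norm.} Let $\delta^*$ be an optimal dissatisfaction vector and $H=\lceil\log m\rceil$. For $0\le h\le H$, let $n_h$ count the voters with $\delta_i^*>2^{h-1}$. Let $\hat n_h$ be $n_h$ rounded up to a power of two, with $\hat n_h=0$ if $n_h=0$. This sequence is non-increasing, so there are only $O(mn)$ possibilities for it. We try them all and keep the best outcome found. Consider the correct one.

Replace every soft arc by a directed path whose arcs have \emph{classes} $0,\dots,H$. For each $h$, impose the following budgets on the number of cut arcs of class $h$:
\[
g\,2^h\ \text{ for each voter},\qquad g\,2^h\hat n_h\ \text{ for all voters together}.
\]
The optimal outcome meets these budgets if the cut paths of voter $i$ are cut in class $\lceil\log\delta_i^*\rceil$. Each positive budget, after normalization, gives a cost function. One further cost function assigns $\lceil\alpha'\rceil+1$ to the hard arcs and to the arcs of classes with $\hat n_h=0$, where
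\[
\alpha'=\alpha\bigl(d(\log m+1)+\ln(4K)\bigr).
\]
The resulting cut system has an admissible set, and $N$ and $K$ are polynomial in $|P|$. By adding isolated vertices, we may assume that $N$ exceeds any given constant. Compute a solution $\mu$ of level $2r+3$.

\smallskip
\emph{Step 3: rounding in the first two cases.} Apply Lemma~\ref{lem:round} with $t=0$, set the issues in $L$ to $1$ and the others to $0$, and call the arcs of $F$ \emph{charged}. Every group has bounded size, so it has a vertex with $p\ge\gamma$, and this vertex lies in $L$. Suppose that $L=U$ and that no hard arc is charged. Then every violated statement has a charged arc. Indeed, a violated group-dichotomous statement has $z\in L$ and $y\notin L$. A violated positive clause has $y_i\in L$ and $x_i\notin L$ for some $i$, and the other clauses are immediate.

\smallskip
\emph{Step 4: rounding in the implicational case.} We keep a set $J$ of remaining issues with weights $w$. Initially $J$ contains all issues, each with weight $1$. The total weight of $J$ will never increase. While $J\ne\emptyset$, we perform the following round.

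Choose $j\in J$ and $a\in D$ with $p((j,a))\ge1/d$. Let $\mu'$ be $\mu$ conditioned on $(j,a)=1$. Its lengths satisfy $\ell'\le d\,\ell$. For $i\ge0$, let
\[
J_i=\{j'\in J: p'((j',b))>1/2+i\gamma\text{ for some }b\in D\}.
\]
Since $(\log m+1)\gamma<1/2$, we have $j\in J_i$ for all $i\le\log m+1$. As $w(J_0)\le m$, some $i\le\log m$ satisfies $w(J_i)\le2w(J_{i+1})$. Apply Lemma~\ref{lem:round} to $\mu'$ with $t=1/2+i\gamma$.

By (a), the resulting set $L$ contains at most one vertex of each issue, and it contains one for each issue of $J_{i+1}$. Give every still unassigned issue that has a vertex in $L$ the corresponding value. Call the issues of $J_i$ \emph{touched}. Charge the arcs of $F$ that lie on paths starting at vertices of touched issues. Finally, delete $J_{i+1}$ from $J$ and double the weights in $J_i\setminus J_{i+1}$.

The total weight does not increase, so each issue is touched at most $\log m+1$ times. There are at most $m$ rounds. An issue is assigned no later than it is deleted, and it is touched in the round in which it is assigned. The choices of $\mu'$, $t$ and the touched issues depend only on $\mu$, so the calls to Lemma~\ref{lem:round} are independent.

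Suppose that $L=U$ in every round, and consider a violated conjunct. If some assigned value $a$ of an issue $j$ lies outside its projection, then the path from $(j,a)$ to $\bot$ has a charged arc in the round that assigns $j$. Otherwise, the conjunct involves two issues $j,j'$ whose values $a,b$ lie in its projections. Say that $j$ is assigned no later than $j'$. As $a$ is not related to $b$, it is related to a unique value $b'\ne b$. In the round that assigns $j$ we have $(j',b')\notin L$, since $j'$ would otherwise receive $b'$. So the path from $(j,a)$ to $(j',b')$ has a charged arc. Once again, every violated statement has a charged arc.

\smallskip
\emph{Step 5: the ratio.} Let $C$ be the set of charged arcs. In Step 4, apply Lemma~\ref{lem:round}(c) in each round to the restriction of $c_k$ to the paths that start at touched issues. Independence, the bound $\ell'\le d\,\ell$, and the bound on the number of touches give
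\[
\E\exp\bigl(c_k(C)/\alpha\bigr)\le\exp\Bigl(d(\log m+1)\sum_ec_k(e)\ell(e)\Bigr)\le\exp\bigl(d(\log m+1)\bigr).
\]
The same bound holds in Step 3. By Markov's inequality and a union bound, with probability at least $3/4$ we have $c_k(C)\le\alpha'$ for all $k$. With probability at least $1-2m/N^2\ge3/4$, all calls return $L=U$. Assume that both events occur. Then no hard arc and no arc with budget zero is charged.

Let $y^h_i$ count the charged arcs of class $h$ that belong to voter $i$. Our outcome satisfies $\delta\le\sum_hy^h$ coordinatewise, and
\[
y_i^h\le\alpha'g\,2^h,\qquad \sum_iy_i^h\le2\alpha'g\,2^hn_h.
\]
Hence $y^h/(2\alpha'g2^h)$ is a convex combination of $0/1$ vectors with at most $n_h$ ones. By symmetry and monotonicity, each of these has norm at most $\|\delta^*\|/2^{h-1}$. It follows that
\[
\|\delta\|\le4\alpha'g\,(H+1)\,\|\delta^*\|=O\bigl(r^6N^{6/r}\log^6|P|\bigr)\,\|\delta^*\|.
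\]
The expected running time is $|P|^{O(r)}$. Taking $r=\lceil\log N\rceil$ gives the first claim, and taking $r$ to be a large enough multiple of $1/\epsilon$ gives the second.
\end{proof}

\subsection{Constant Factors and the Classification}

It remains to match Theorem~\ref{thm:noconst}, for which standard threshold rounding suffices.

\begin{theorem}\label{thm:const}
Over a simple language, \cmm\ has a deterministic polynomial-time approximation with constant ratio.
\end{theorem}

\begin{proof}
Write each statement as a conjunction of boundedly many clauses, each of the form $x_j\ne a$ or, in the binary case, $x_{j_1}\vee\dots\vee x_{j_k}$. Let $b\geq1$ bound their length. Use variables $z_{j,a}\ge0$ with $\sum_az_{j,a}=1$. Give the two kinds of clauses the fractional costs $z_{j,a}$ and $\max\{0,1-\sum_iz_{j_i,1}\}$, respectively. Minimizing the largest total cost of a voter is a linear program, whose value is at most a constant times the optimum.

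For products of unary relations, give issue $j$ a value $a$ with $z_{j,a}\ge1/d$. In the binary case, set $x_j=1$ exactly when $z_{j,1}\ge1/(2b)$. Every violated clause then has fractional cost at least $\min\{1/d,1/(2b)\}$.
\end{proof}

Theorems~\ref{thm:hard}--\ref{thm:const} combine into the classification.

\begin{corollary}
Let $\Gamma$ be a binary or neutral language.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Assume $\mathrm{NP}\not\subseteq\BPQP$ and fix any rule. Winner determination over $\Gamma$ has a randomized quasi-polynomial algorithm with polylogarithmic ratio if and only if $\Gamma$ is tame. Otherwise, no such algorithm has ratio $2^{\log^{1-\epsilon}|P|}$, for any $\epsilon>0$.
\item Assume $\mathrm P\ne\mathrm{NP}$. Then \cmm\ over $\Gamma$ has a deterministic polynomial-time algorithm with constant ratio if and only if $\Gamma$ is simple.
\end{enumerate}
\end{corollary}

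\section{Conclusions and Future Work}

For binary and neutral languages, whether a polylogarithmic ratio is attainable in quasi-polynomial time depends on the statements that voters may make, and not on the symmetric norm by which they are aggregated. Fairness has its computational price at the level of constant factors, where the ability to state one implication already makes the minimax rule hard.

Three questions remain. First, our polylogarithmic ratio needs quasi-polynomial time, and we do not know whether polynomial time suffices for all tame languages. Second, we have not optimized the exponent $12$, and the guarantee is of theoretical rather than practical size. Third, non-neutral languages with three or more alternatives are not classified. It would be interesting to know whether one of them separates the egalitarian rule from the utilitarian one by more than a polylogarithmic factor.

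\end{document}
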